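# The Sensor–Sample Tradeoff in Kronecker-Structured Sampling of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of well-conditioned Kronecker-structured sampling for a tensor of fixed order $R$ whose diagonal core has length $K$. For factors with constant-modulus entries and orthogonal columns, the worst-case number of sensors is $\Theta((K\log K)^{1/R})$. For every budget $L$ from this threshold up to $K/\mathrm{polylog}\,K$, the worst-case number of samples is $\Theta(K\log(K/L))$. A deterministic greedy algorithm attains both bounds. The main result is the converse, which holds for binary factors and for all samplers, even with optimized sensor weights. Thus the linear-size guarantees of Batson–Spielman–Srivastava and Kadison–Singer type fail for Cartesian grids with few sensors.

**Index Terms:** Hadamard matrices, Khatri-Rao product, sensor selection, spectral sparsification, sumsets, tensors.

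## I. Introduction

Antenna arrays and spread-spectrum receivers record signals over several domains at once. Their hardware cost depends on the number of sensors in each domain, while every combination of sensors produces a sample. Ortiz-Jiménez, Coutino, Chepuri, and Leus [1] formalized this as Kronecker-structured sparse sampling. Selecting $L_i$ sensors in domain $i$ costs $L=\sum_iL_i$ sensors and yields $\tilde L=\prod_iL_i$ samples.

For a diagonal core with $K$ unknowns, [1] guarantees identifiability with $K+R-1$ sensors. Counting equations suggests that about $RK^{1/R}$ could suffice. In a single domain such counting is accurate up to a constant, even when the sampled system must be well conditioned. This leads to the question studied here: *does a well-conditioned grid with $O(K^{1/R})$ sensors always exist, and if not, how many extra samples does it cost to save sensors?*

## II. Preliminaries

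### A. Notation

The symbols $\odot$ and $\circ$ denote the Khatri-Rao and entrywise products, $\preceq$ is the semidefinite order, and $\|\mathbf A\|$ is the spectral norm. Logarithms are natural unless a base is shown. A matrix is *flat* if all its entries have modulus one, as is the case for ideal steering vectors and binary spreading codes.

### B. Tensors

A tensor of order $R\ge2$ with diagonal core $\mathbf g\in\mathbb C^K$ has vectorization
$$\mathbf x=(\mathbf U_1\odot\cdots\odot\mathbf U_R)\mathbf g,\qquad \mathbf U_i\in\mathbb C^{N_i\times K}.$$
The factors $\mathbf U_i$ are known and have full column rank.

## III. Problem Modeling

A *sampler* keeps a set $\mathcal L_i$ of $L_i$ rows of each $\mathbf U_i$, forming a submatrix $\boldsymbol\Psi_i$. In unit-variance white Gaussian noise, its Fisher information is
$$\mathbf T=\boldsymbol\Psi_1^H\boldsymbol\Psi_1\circ\cdots\circ\boldsymbol\Psi_R^H\boldsymbol\Psi_R.$$
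A *weighted sampler* also has a probability vector $p_i$ supported on each $\mathcal L_i$. For flat factors, its *efficiency* is $\lambda_{\min}(\bar{\mathbf T})$, where
$$\bar{\mathbf T}=\mathbf U_1^H\operatorname{diag}(p_1)\mathbf U_1\circ\cdots\circ\mathbf U_R^H\operatorname{diag}(p_R)\mathbf U_R.$$
An unweighted sampler has uniform $p_i$, so that $\bar{\mathbf T}=\mathbf T/\tilde L$.

Efficiency is the minimum-eigenvalue criterion listed in [1], measured per sample. Since $\bar{\mathbf T}$ has unit diagonal, a condition number of at most $1/\eta$ requires efficiency at least $\eta$. Moreover, an unweighted sampler of efficiency $\eta$ has mean squared error (MSE) at most $K/(\eta\tilde L)$, while no choice of $\tilde L$ tensor entries has MSE below $K/\tilde L$.

Fix $R$ and $\eta\in(0,1)$. Let $\tilde L^\star(K,L)$ be the least sample budget with which all flat factors with $K$ orthogonal columns admit a sampler of efficiency at least $\eta$ using at most $L$ sensors. Set $\tilde L^\star=\infty$ if no budget suffices.

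### A. Prior art

The algorithms of [1] have guarantees for the frame potential. Group-wise sensor selection is also studied in [2]. Generic Khatri-Rao products have full column rank once $\tilde L\ge K$ [3], but this does not address prescribed factors or conditioning.

Without a grid constraint, $O(K)$ samples suffice [4]–[6]. On a grid, one sensor adds a whole block of samples. Random block sampling incurs a logarithm of the dimension [7]. Kathuria's recent higher-rank Kadison–Singer theorem [8] replaces the dimension by the rank of the blocks. These are upper bounds for given blocks. On a grid, however, the designer also chooses the blocks.

The same distinction arises in additive combinatorics, where logarithmic losses are studied for coverings by translates of a given set [9]. In our problem every summand is optimized. We know of no earlier superlinear lower bound for optimized grids with flat orthogonal factors.

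### B. Our contributions

**Theorem 1 (Sensor–sample tradeoff).** *There are $c,C>0$, depending only on $R$ and $\eta$, such that for all sufficiently large $K$:*

1. *If $L\le c(K\log K)^{1/R}$, then $\tilde L^\star(K,L)=\infty$.*
2. *If $C(K\log K)^{1/R}\le L\le K/\log^CK$, then*
$$cK\log(K/L)\le\tilde L^\star(K,L)\le CK\log(K/L).$$

*Both statements remain true if weighted samplers are allowed.*

### C. Paper outline

Section IV constructs the samplers. Section V gives the converse and deduces Theorem 1. Section VI concludes, and the longer proofs are in the Appendix.

## IV. Sampling With Few Sensors

### A. Identifiability conditions

The bound $K+R-1$ of [1] assumes only that the factors have full column rank and no zero entries. Under these assumptions it is sharp, even for orthonormal columns.

**Proposition 1.** *For every $N>K$, there are $N\times K$ factors with orthonormal columns and no zero entries for which identifiability requires $L\ge K+R-1$.*

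*Proof.* Let $\xi_1,\dots,\xi_N$ be the $N$th roots of $1$, and let $\zeta_1,\dots,\zeta_K$ be distinct $N$th roots of $-1$. In every domain, take
$$U(y,k)=\frac1N\sum_{t=0}^{N-1}(\zeta_k/\xi_y)^t=\frac{2\xi_y}{N(\xi_y-\zeta_k)}.$$
These are columns of a product of two unitary matrices. Multiply column $k$ of the sampled system by the product of $\xi_y-\zeta_k$ over all $L$ selected sensors. Each row becomes the list of values, at $\zeta_1,\dots,\zeta_K$, of a polynomial of degree $L-R$. Hence the rank is at most $L-R+1$. ∎

The same mechanism makes products of Reed–Solomon codes small [10]. We now show that flatness allows far fewer sensors.

### B. Greedy method

**Theorem 2.** *Let $K\ge8^R$ and $\varepsilon\in(0,1)$. Suppose that the factors are flat and satisfy $aN_i\mathbf I\preceq\mathbf U_i^H\mathbf U_i\preceq bN_i\mathbf I$. Put $r=L_1\cdots L_{R-1}$ and $a'=a-L_R/N_R$. If*
$$a'>0,\qquad br\le K^{1-1/(2R)},\qquad \tilde L\ge\frac{216(3R)^{R-1}}{a'\varepsilon^2}K\log(ebr),$$
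*then Algorithm 1 returns an unweighted sampler of efficiency at least $(1-\varepsilon)a'$.*

*Proof.* See Appendix A. ∎

**Algorithm 1.** Set
$$\gamma=\frac{\varepsilon}{108},\quad \theta=\frac r{(3R)^{R-1}K},\quad \delta=\frac{\gamma\theta a'}{1+54\gamma},\quad \ell=\log(ebr),\quad \zeta=\frac{\log K}{2R}.$$
Let $f(x)=e^{-x}/x$, and let $\mathbf S_0$ be the $K\times K$ all-ones matrix. For $i=1,\dots,R$:

1. For each row $y$ of $\mathbf U_i$, let $\mathbf D_y$ be the diagonal matrix holding that row. Put $\mathbf X_y=\mathbf D_y^H\mathbf S_{i-1}\mathbf D_y/((3R)^{i-1}K)$.
2. Start from $\boldsymbol\Sigma=0$. For $t=1,\dots,L_i$, select an unused row $y$ and add $\mathbf X_y$ to $\boldsymbol\Sigma$. The row is chosen to minimize
   - $\operatorname{tr}\exp(\zeta(\boldsymbol\Sigma+\mathbf X_y))$ if $i<R$;
   - $\operatorname{tr}f((\ell-t\delta)\mathbf I+\gamma(\boldsymbol\Sigma+\mathbf X_y))$ if $i=R$.
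3. Set $\mathbf S_i=(3R)^{i-1}K\boldsymbol\Sigma$.

Thus $\mathbf S_i$ is the Gram matrix of the grid in the first $i$ domains, and $\mathbf S_R=\mathbf T$.

The first potential is the standard one from [11], and the second modifies the barrier of [4]. We do not claim the dependence on $\log r$ in the last stage as new, since it already appears in [8]. The barrier gives a short, self-contained greedy version.

*Computational complexity.* The algorithm computes the spectra of at most $\sum_iL_iN_i$ matrices of size $K\times K$. It never forms the full Khatri-Rao product.

## V. The Cost of the Kronecker Structure

### A. Lower bound

**Theorem 3.** *For every $R\ge2$, there are $c_R,C_R,K_R>0$ with the following property. For all $K\ge K_R$ and $\eta\in(0,1]$, there are $\pm1$ factors with $K$ orthogonal columns such that every weighted sampler with efficiency at least $\eta$ and $L\le K/\log^{C_R}K$ satisfies*
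$$\tilde L\ge c_R\,\eta\,K\log(K/L).$$
*If $K$ is a power of two, the factors can be Hadamard matrices.*

*Proof.* See Appendix B. ∎

We describe the construction here. Write $K=sn$, where $s$ and $n$ are powers of two and $s$ is of order $1/\eta$. Let $G=\mathbb F_2^{\log_2n}$, and let $\mathbf H$ be a Hadamard matrix of order $s$. Choose independent uniformly random bijections $\pi_{ij}:[n]\to G$ for $i\in[R]$ and $j\in[s]$. Define
$$U_i\big((y,t),(j,\chi)\big)=H(t,j)\,\chi(\pi_{ij}(y)),\tag{1}$$
where $\chi$ ranges over the characters of $G$. This is an instance of Diţă's construction [12]. Summing over $t$ and then over $y$ shows that the columns are orthogonal.

Call $v=(i,y)$ a *site*, and give it the weight $p(v)=\sum_tp_i(y,t)$. In *block* $j$ its *label* is $x_v=\pi_{ij}(y)$. A *cell* $c$ consists of one site from each domain and has label $x_c=\sum_{v\in c}x_v$.

For $g\in G$, consider the unit vector with entries $\chi(g)/\sqrt n$ in block $j$ and zeros elsewhere. Its sample at a cell $c$ is $\pm\sqrt n$ if $x_c=g$, and zero otherwise. Efficiency at least $\eta$ therefore implies
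$$n\sum_{c:\,x_c=g}\ \prod_{v\in c}p(v)\ge\eta\qquad\text{for every block and every }g\in G.\tag{2}$$

In one block, complementary subgroups satisfy (2) with no oversampling, so the coupon collector argument alone proves nothing. The proof shows that the selected sites cannot be structured in all blocks at once. In some block, all but a small part of the weight behaves randomly and leaves holes in $G$. The main difficulty is to show that the remaining part cannot fill these holes.

### B. Proof of Theorem 1

The lower bound in item 2 is Theorem 3. If $L\le c(K\log K)^{1/R}$, then $\tilde L\le c^RK\log K$, while $\log(K/L)\ge\frac13\log K$ for large $K$. For small $c$, Theorem 3 gives item 1.

For the upper bound, apply Theorem 2 with $a=b=1$ and $\varepsilon=(1-\eta)/2$. Take
$$L_R=\lfloor L/R\rfloor,\qquad r_0=C'\frac K{L_R}\log\frac KL,\qquad L_i=\lceil r_0^{1/(R-1)}\rceil\quad(i<R).$$
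If $C$ is large relative to $C'$, then $r_0\le L_R^{R-1}$, so at most $L$ sensors are used. Also $r_0\le r\le2^{R-1}r_0$. For large $K$, this gives $r\le K^{1-1/(2R)}$ and $\log(er)\le2\log(K/L)$. Finally, $a'\ge1-L/K\to1$. A sufficiently large $C'=C'(R,\eta)$ meets the hypotheses of Theorem 2. ∎

### C. Practical considerations

The extra samples are caused by the product structure. If cells may be weighted individually, [4] thins the grid of Theorem 2 to $O(K)$ samples on the same sensors, with nearly the same efficiency.

The frame potential does not detect the obstruction. For flat orthogonal factors, independent uniformly random sets $\mathcal L_i$ give $\mathbb E|\bar T_{kl}|^2\le1/\tilde L$ for $k\ne l$. So some balanced grid with $\tilde L=O(K/\varepsilon)$ has frame potential within a factor $1+\varepsilon$ of the ideal value. Yet for fixed $\varepsilon$, Theorem 3 provides factors on which every such grid has efficiency $O(1/\log K)$.

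The constants in Theorem 3 are very large. It limits the guarantees that any design algorithm can have, but it does not predict performance at ordinary array sizes.

## VI. Conclusions

For flat orthogonal factors, well-conditioned Kronecker-structured sampling needs $\Theta((K\log K)^{1/R})$ sensors in the worst case. In the range of Theorem 1, a budget of $L$ sensors costs an oversampling factor of $\Theta(\log(K/L))$.

The converse concerns conditioning. We have not determined whether the logarithm is needed for identifiability or MSE alone, or whether the tradeoff persists for $K/\log^CK<L<K$.

## Appendix

### A. Proof of Theorem 2

Note that $a\le1\le b$. Suppose that $\|\mathbf S_{i-1}\|\le(3R)^{i-1}K$, which is true for $i=1$. Put $\theta_i=L_1\cdots L_{i-1}/((3R)^{i-1}K)$. The $\mathbf D_y$ are unitary, and $\sum_y\mathbf D_y^H\mathbf S_{i-1}\mathbf D_y=\mathbf S_{i-1}\circ\mathbf U_i^H\mathbf U_i$. The Schur product theorem therefore gives
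$$0\preceq\mathbf X_y\preceq\mathbf I,\qquad\operatorname{tr}\mathbf X_y=K\theta_i,\qquad a\theta_i\mathbf I\preceq\frac1{N_i}\sum_y\mathbf X_y\preceq b\theta_i\mathbf I.\tag{3}$$

*1) The first $R-1$ domains.* By the Golden–Thompson inequality,
$$\operatorname{tr}e^{\zeta(\boldsymbol\Sigma+\mathbf X_y)}\le\operatorname{tr}\big[e^{\zeta\boldsymbol\Sigma}(\mathbf I+e^\zeta\mathbf X_y)\big].$$
At least half of the rows are unused, because $L_i\le r\le K/2$. By (3), each greedy step multiplies the potential by at most $1+2b\theta_ie^\zeta$. Since $bL_i\theta_i\le br/K\le e^{-\zeta}$, the final potential is at most $e^2K$. Hence $\|\boldsymbol\Sigma\|\le(2+\log K)/\zeta\le3R$, which continues the induction.

*2) A trace inequality.* The function $g=-f'$ is positive, decreasing, and convex, and $-g'(x)\le(1+2/x)g(x)$. For $0<x\le y$, treating $y\ge2x$ and $y<2x$ separately bounds its divided difference by
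$$|g[x,y]|\le g(x)(1+4/y).$$
Let $\mathbf B\succ0$ and $0\preceq\mathbf X\preceq\mathbf I$. Put $\mathbf B_u=\mathbf B+u\mathbf X$ and $\varphi(u)=\operatorname{tr}f(\mathbf B_u)$ for $u\ge0$, so that $-\varphi'=\operatorname{tr}\mathbf Xg(\mathbf B_u)$. In an eigenbasis of $\mathbf B_u$, with eigenvalues $x_k$,
$$\varphi''=\sum_{k,l}|X_{kl}|^2|g[x_k,x_l]|\le2\operatorname{tr}\big[g(\mathbf B_u)\mathbf X(\mathbf I+4\mathbf B_u^{-1})\mathbf X\big].$$
We have $\mathbf B_u^{-1}\preceq\mathbf B^{-1}\preceq\mathbf I+ef(\mathbf B)$. Thus $\varphi''\le-\beta\varphi'$, where $\beta=10+8e\operatorname{tr}\mathbf Xf(\mathbf B)$. Integrating and using $1-e^{-x}\ge x/(1+x)$ yields
$$\operatorname{tr}f(\mathbf B)-\operatorname{tr}f(\mathbf B+\gamma\mathbf X)\ge\frac{\gamma\operatorname{tr}\mathbf Xg(\mathbf B)}{1+\gamma\beta}.\tag{4}$$

*3) The last domain.* After $t$ steps, let $\mathbf A=(\ell-t\delta)\mathbf I+\gamma\boldsymbol\Sigma$. We maintain $\mathbf A\succ0$ and $\operatorname{tr}f(\mathbf A)\le1/(b\theta)$. Both hold at $t=0$.

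Since $b\theta\le1$, these conditions imply $\lambda_{\min}(\mathbf A)\ge b\theta/e$. As $\delta\le\gamma b\theta$, the matrix $\mathbf B=\mathbf A-\delta\mathbf I$ is positive definite and $\operatorname{tr}f(\mathbf B)\le2/(b\theta)$. By convexity,
$$\operatorname{tr}f(\mathbf B)-\operatorname{tr}f(\mathbf A)\le\delta\operatorname{tr}g(\mathbf B).$$

The matrix $g(\mathbf B)$ is a decreasing function of $\boldsymbol\Sigma$, so Chebyshev's sum inequality gives $\operatorname{tr}\boldsymbol\Sigma g(\mathbf B)\le t\theta\operatorname{tr}g(\mathbf B)$. Over the unused rows, the numerators in (4) therefore sum to at least $\gamma N_Ra'\theta\operatorname{tr}g(\mathbf B)$. The denominators sum to at most $N_R(1+54\gamma)$. Some row thus lowers the potential by at least $\delta\operatorname{tr}g(\mathbf B)$, which preserves the conditions.

At the end, $\lambda_{\min}(\boldsymbol\Sigma)\ge(L_R\delta-\ell)/\gamma\ge(1-\varepsilon)a'\theta L_R$. Multiplying by $(3R)^{R-1}K$ completes the proof. ∎

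### B. Proof of Theorem 3

The proof uses two known ideas. One is the dense model principle [13], with a boosting proof in the spirit of [14]. The other is the description of a large set through a small fingerprint, which goes back to [15]. We prove the versions we need.

#### 1) Preliminaries

It suffices to treat powers of two. For general $K$, take the factors for the power of two $K'\in(K/2,K]$, and keep the first $K$ columns of $\left[\begin{smallmatrix}\mathbf U_i&\mathbf U_i\\ \mathbf U_i&-\mathbf U_i\end{smallmatrix}\right]$. On the first $K'$ columns, any sampler induces a weighted sampler of the $\mathbf U_i$ with no more sensors or samples and no smaller efficiency. Only the constants change.

Positive efficiency requires $\tilde L\ge K$, so we may assume $\eta\ge1/\log K$. Use (1), with $s$ a power of two such that
$$C_1/\eta\le s<2C_1/\eta,\qquad C_1=96R^23^{R-1}C_2,\qquad C_2=2400R^2.$$
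Throughout, $K$ is sufficiently large in terms of $R$.

For sizes $(L_1,\dots,L_R)$, put
$$m=\max_iL_i,\qquad D=n/m,\qquad\Delta=D^{1/(400R^2)},\qquad\lambda=\tilde L/n.$$
Call the sizes *deficient* if
$$\tilde L\ge K,\qquad m\le K/\log^{1600R^2}K,\qquad\lambda\le(\log\Delta)/(8R).\tag{5}$$
The second condition gives $D\ge\sqrt{K/m}$ and $\Delta\ge\log^2K$. We will choose the bijections so that no sampler with deficient sizes satisfies (2). This proves the theorem, because failure of the third condition gives
$$\tilde L\ge\frac{K\log(K/m)}{6400R^3s}.$$

Fix deficient sizes. Then $m\ge n^{1/R}\ge\Delta^{400R}$. Since $\tilde L/L_i\ge D$, for every $i$ there is an $i'\ne i$ with $L_{i'}\ge\Delta^{400R}$. Define
$$\rho=\Delta^{-12},\quad\tau=\Delta^{-40R},\quad\alpha=\Delta^3/m,\quad M=m^{1/4},\quad\kappa_0=\Delta^2\tau^{-2},\quad\kappa_1=m\Delta^{-10}.$$
In particular, $M\ge\Delta$ and $M\alpha\le\tau$.

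Averages $\mathbb E_G$, inner products, and norms on $G$ use the uniform probability measure. Write $\operatorname{dens}Z=|Z|/n$ and $\hat f(\chi)=\langle f,\chi\rangle$.

#### 2) Dense models

A *simple function* $F$ is $\tau$ times a sum of at most $\Delta\tau^{-2}$ signed characters. A *simple set* is a superlevel set $\{F>u\}$ of a simple function. A *model* is a function $\alpha\min(M,e^F)$ with $F$ simple. These families are translation invariant, and each has at most $e^{\kappa_0-1}$ members.

**Lemma 1.** *Suppose that $\operatorname{dens}W\le\alpha$ and that*
$$\operatorname{dens}(W\cap Z)\le\alpha(M\operatorname{dens}Z+\tau)$$
*for every simple set $Z$. Then some model $f$ has $\mathbb E_Gf\le2\alpha$ and $\|\widehat{1_W}-\hat f\|_\infty\le4\tau\alpha$.*

*Proof.* Put $\mu=1_W/\alpha$ and
$$\phi(u)=\int_{-\infty}^u\min(M,e^y)\,dy,\qquad J(F)=\langle\mu,F\rangle-\mathbb E_G\phi(F).$$
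With $\nu=\phi'(F)$, every signed character $\chi$ satisfies
$$J(F+\tau\chi)\ge J(F)+\tau\langle\mu-\nu,\chi\rangle-\tau^2\mathbb E_G\nu.$$
Start from $F=0$, where $J=-1$. If $\mathbb E_G\nu>2$, subtract $\tau$ from $F$. Otherwise, add $\tau\chi$ for some $\chi$ with $\langle\mu-\nu,\chi\rangle>4\tau$, and stop if there is none. Each step raises $J$ by at least $2\tau^2$.

After $t\le\Delta\tau^{-2}$ steps, $F$ is simple and $F\le t\tau$. Since $\phi(u)\ge M(u-\log M)_+$,
$$J(F)\le\log M+\int_{\log M}^\infty\big(\langle\mu,1_{F>u}\rangle-M\operatorname{dens}\{F>u\}\big)\,du\le\log M+t\tau^2.$$
Thus $t\tau^2\le1+\log M<\Delta-1$. The procedure stops at a simple $F$, and $f=\alpha\nu$ is the required model. ∎

#### 3) A small family of tests

The tests will describe small subgrids. They are defined without reference to the bijections.

A *list* is a sequence $(f_1,\dots,f_{\lfloor\Delta\rfloor})$ of models. A *record* $v$ consists of:

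- a domain and a label $x_v\in G$;
- a power of two $\bar p(v)\in[1/n,1]$;
- a status, which is *heavy*, *spare*, or *retained with index* $q(v)\le\Delta$.

There are fewer than $n^2$ records. For a cell $c$ of records, one from each domain, define
$$\operatorname{cost}(c)=\begin{cases}0&\text{if all its records are retained},\\1&\text{if one of them is heavy},\\\min\{1,\frac n\eta\prod_{v\in c}\bar p(v)\}&\text{otherwise}.\end{cases}$$

Let $\rho_i=\rho$ if $L_i>\rho m$, and $\rho_i=1$ otherwise. Put $\sigma=\prod_i\rho_i\ge\rho^R$, and write $\rho_v=\rho_i$ for $v$ in domain $i$. Given a list and a set $S$ of records, let
$$Y_S(g)=\sum_{c\subseteq S:\,x_c=g}\operatorname{cost}(c)+\frac1{\log\Delta}\sum_{v\in S\text{ retained}}\frac\sigma{\rho_v}f_{q(v)}(g+x_v).\tag{6}$$

A *test* is a function of the form $1_{G\setminus Z^*}$ or $\min(1,Y_S)1_{G\setminus Z^*}$, where $|S|\le2R\rho m$ and $Z^*$ is a union of at most $M$ simple sets. The logarithm of the number of pairs (list, test) is at most
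$$(2\Delta+M)\kappa_0+4R\rho m\log n+1\le\kappa_1-1.\tag{7}$$

#### 4) Discarding predictable sites

A *chain* is a sequence $V_1,\dots,V_Q$ of disjoint nonempty sets of sites, with $Q\le\Delta$. Each set lies in one domain, and domain $i$ contributes at most $L_i$ sites in total.

Fix a chain and a block. We define retained sets $I_q\subseteq V_q$ recursively, so that $I_q$ depends only on $V_1,\dots,V_q$ and their labels. Given $I_1,\dots,I_{q-1}$, let $W_q$ be the set of sums of labels of $R-1$ sites from these sets, one from each domain other than that of $V_q$.

For a list and a candidate set $I\subseteq V_q$, consider the following process on functions $w:G\to[0,2\Delta]$. Start from $w=1$, and visit the sites of $I_1,\dots,I_{q-1},I$ in turn, ordered by $y$ within each set. A site $v\in V_t$ performs the update
$$w\leftarrow w-u\,h_t(\cdot+x_v),\qquad u=w1_{\{w\le\Delta\}},\qquad1-h_t=(1-1_{W_t})(1+f_t).\tag{8}$$
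The update erases $w$ on the newly covered set $W_t+x_v$ and compensates using the model. Values above $\Delta$ are frozen.

For a test $\psi$, the update subtracts $\Phi_v(x_v)$ from $\langle w,\psi\rangle$, where
$$\Phi_v(x)=\langle u\psi,h_t(\cdot+x)\rangle.$$
We use two kinds of *rules*, each with three parameters.

| Rule | It hits $v\in I$ when | $(z,\kappa,\Gamma)$ |
|---|---|---|
| A simple set $Z$ | $x_v\in Z$ | $(\operatorname{dens}Z,\kappa_0,M)$ |
| A pair (list, test) | $\lvert\Phi_v(x_v)\rvert>\tau^{-1/2}\lVert\Phi_v\rVert_2$ | $(\tau,\kappa_1,\Delta)$ |

In both cases, a hit means that $x_v$ lies in a set of density at most $z$. This set is determined by the labels of $V_1,\dots,V_{q-1}$ and of the sites preceding $v$ in $I$. By (7), $\sum_{\text{rules}}e^{-\kappa}\le1$.

Start with $I=V_q$. While some rule has at least $\kappa+\Gamma z|V_q|$ hits in $I$, take the first such rule in a fixed order, discard its hits, and recompute all hits. The final set is $I_q$. Let $d_{qj}=|V_q\setminus I_q|$ in block $j$, and let $P_q=|V_1|+\dots+|V_q|$.

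**Lemma 2.** *The bijections can be chosen so that $\sum_{j=1}^sd_{qj}\le C_2P_q$ for all deficient sizes, all chains, and all $q$.*

*Proof.* Nothing is discarded if $|V_q|<\kappa_0$. Otherwise, put $\Gamma_*=M$ if $|V_q|<\kappa_1$, and $\Gamma_*=\Delta$ if $|V_q|\ge\kappa_1$. Every rule that can be applied has $\Gamma\ge\Gamma_*$.

Condition on the labels of $V_1,\dots,V_{q-1}$. Fix a possible sequence of applied rules and discarded sets $J_1,\dots,J_T$. Reveal first the labels of the sites that are never discarded, and then those of $J_T,J_{T-1},\dots,J_1$, each in visiting order.

When a site of $J_t$ is revealed, the set that it must hit is already determined. Its label is uniform on at least $n-m\ge n/2$ values. Hence this sequence has probability at most $\prod_t(2z_t)^{|J_t|}$.

For $k\ge\kappa+\Gamma z|V_q|$,
$$\binom{|V_q|}k(2z)^k\Gamma_*^{k/2}\le(2e/\sqrt{\Gamma_*})^k\le e^{-\kappa}3^{-k}.$$
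The sum over rules and $k$ is at most $1/2$. Summing over sequences of all lengths gives $\mathbb E\,\Gamma_*^{d_{qj}/2}\le2$. The blocks are independent, so
$$\Pr\Big[\sum_jd_{qj}>C_2P_q\Big]\le2^s\Gamma_*^{-C_2P_q/2}.\tag{9}$$

There are at most $\binom{Rn}P\Delta^P$ chains $V_1,\dots,V_q$ with $P_q=P$. We distinguish two cases.

- If $|V_q|<\kappa_1$, this count is at most $n^{2P}$, and (9) is at most $2^sn^{-3P}$.
- If $|V_q|\ge\kappa_1$, the count is at most $(eRD\Delta^{11})^P\le D^{2P}$, and (9) is $2^sD^{-3P}$.

For given sizes and $P$, the failure probability is thus at most $2^{s+1}D^{-P}$. Here $P\ge\kappa_0\ge\log^4K$ and $s\le2C_1\log K$. A union bound over at most $Rn^{R+1}$ choices of sizes and $P$ finishes the proof. ∎

#### 5) Derivation

Fix bijections as in Lemma 2. Suppose that a weighted sampler with deficient sizes satisfies (2). From now on we consider only its sites of positive weight.

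**Step 1: choosing a block.** A site in domain $i$ is *heavy* if $p(v)>\Delta/L_i$, and *light* if $p(v)<1/(\Delta L_i)$. Let $\bar p(v)$ be the smallest power of two that is at least $\max\{p(v),1/(\Delta L_i)\}$. These rounded weights sum to at most $3$ in each domain.

Group the sites that are neither heavy nor light by domain and rounded weight. Order the groups by nonincreasing rounded weight $\bar p_q$. There are at most $R(1+\log_2n)\le\Delta$ groups, so they form a chain. At most $R$ groups share a rounded weight, and therefore
$$\sum_q\bar p_qP_q=\sum_t|V_t|\sum_{q\ge t}\bar p_q\le2R\sum_t|V_t|\bar p_t\le6R^2.$$
By Lemma 2, some block has $\sum_q\bar p_qd_{qj}\le6R^2C_2/s$. Work in this block.

Declare the light and discarded sites *spare*, and give the sites of $I_q$ the index $q$. Every site now has a record. The total rounded weight $\omega$ of the spare sites satisfies
$$\omega\le\frac{2R}\Delta+\frac{6R^2C_2}s\le\frac\eta{8\cdot3^{R-1}}.\tag{10}$$

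**Step 2: choosing the models.** Suppose that $V_q$ lies in domain $i$ and that $W_q\ne\varnothing$. Either $L_i=m$, or a group from a domain of size $m$ precedes $V_q$. In the latter case, $1/(\Delta L_i)\le\bar p_q\le2\Delta/m$. In both cases,
$$\operatorname{dens}W_q\le\lambda/L_i\le2\lambda\Delta^2/m\le\alpha.$$

Choose $i'\ne i$ with $L_{i'}\ge\Delta^{400R}$. By the first kind of rule, the number of retained sites in domain $i'$ whose label lies in a simple set $Z$ is at most
$$\Delta\kappa_0+ML_{i'}\operatorname{dens}Z\le L_{i'}(\tau+M\operatorname{dens}Z).$$
Apply this to the appropriate translate of $Z$ for each choice of the other $R-2$ summands of $W_q$. It follows that $W_q$ satisfies the hypotheses of Lemma 1. So does an empty $W_q$.

Let $f_q$ be the resulting models, and complete them to a list arbitrarily. Since $h_q=1_{W_q}-f_q+f_q1_{W_q}$ and $f_q\le\tau$,
$$h_q\ge-f_q,\qquad\|h_q\|_1\le3\alpha,\qquad\|\hat h_q\|_\infty\le5\tau\alpha.\tag{11}$$
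Moreover, $\mathbb E_Gf_q\le\lambda/L_i+4\tau\alpha$. Hence the function
$$\Lambda(g)=\sum_{v\text{ retained}}f_{q(v)}(g+x_v)$$
has $\mathbb E_G\Lambda\le2R\lambda$.

**Step 3: the process nearly preserves tests.** Run (8) on all retained sites, and let $w$ be the final function. Fix a test $\psi$. By the second kind of rule, the total number of hits is at most
$$\Delta\kappa_1+\Delta\tau Rm\le2m\Delta^{-9}.$$

By Parseval's identity and (11), $\|\Phi_v\|_2\le5\tau\alpha\Delta$. The sites that are not hit therefore change $\langle w,\psi\rangle$ by a total of at most $5Rm\sqrt\tau\alpha\Delta\le\sigma/\Delta$. Each hit changes it by at most $3\alpha\Delta$. Thus every test satisfies
$$\langle w,\psi\rangle\ge\mathbb E_G\psi-1/\Delta.\tag{12}$$

We also need a finer upper bound. Call $\psi$ *spread* if
$$\langle\psi,1_Z\rangle\le\sigma(\Delta\operatorname{dens}Z+2/M)\qquad\text{for all simple sets }Z.$$
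For a spread test, integration over the superlevel sets of $f_q$ gives $\langle\psi,f_q(\cdot+x)\rangle\le3\sigma\Delta\alpha$ for every $x$. Since $h_q\ge-f_q$, a hit increases $\langle w,\psi\rangle$ by at most $3\sigma\Delta^2\alpha$. Every spread test therefore satisfies
$$\langle w,\psi\rangle\le\mathbb E_G\psi+2\sigma/\Delta.\tag{13}$$

**Step 4: locating the support of $w$.** Define
$$B(g)=\sum_{c:\,x_c=g}\operatorname{cost}(c)+\frac{\Lambda(g)}{\log\Delta}.$$
At most $R\tilde L/\Delta$ cells contain a heavy site. By (5) and (10),
$$\mathbb E_GB\le\frac{R\lambda}\Delta+\frac{3^{R-1}\omega}\eta+\frac{2R\lambda}{\log\Delta}\le\frac12.\tag{14}$$

On the other hand, $B(g)\ge1$ whenever $w(g)>0$. Indeed, if the value at $g$ was ever frozen, then $\Delta<w(g)\le e^{\Lambda(g)}$. If it was never frozen, no fully retained cell has label $g$, since the last site of that cell would have erased $w(g)$. In that case, (2) forces the costs of the cells with label $g$ to sum to at least one.

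**Step 5: compressing $B$ into a test.** Start with $Z^*=\varnothing$. While some simple set $Z$ satisfies
$$\langle B,1_{Z\setminus Z^*}\rangle>\Delta\operatorname{dens}Z+1/M,$$
add it to $Z^*$. By (14), this ends within $M$ rounds, with $\operatorname{dens}Z^*\le1/\Delta$.

Form $S$ by keeping the record of each site $v$ independently with probability $\rho_v$. Put $\psi_S=\min(1,Y_S)1_{G\setminus Z^*}$. By (6), $0\le Y_S\le B$ and $\mathbb E_SY_S=\sigma B$. Wherever $B\ge1$, we have $\min(1,Y_S)\ge Y_S/B$. Step 4 and (12) now give
$$\mathbb E_S\langle w,\psi_S\rangle\ge\sigma\langle w,1_{G\setminus Z^*}\rangle\ge\sigma(1-2/\Delta).\tag{15}$$

It remains to show that $\psi_S$ is almost always a spread test. We use McDiarmid's inequality [16]: a function of $k$ independent variables, each of which can change it by at most $d$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(kd^2))$.

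Since $\mathbb E|S|\le R\rho m$, the event $|S|>2R\rho m$ has probability at most $e^{-2R\rho^2m}$. For each simple $Z$, the choice of $Z^*$ gives
$$\mathbb E_S\langle\psi_S,1_Z\rangle\le\sigma(\Delta\operatorname{dens}Z+1/M).$$
Only sites in domains with $L_i>\rho m$ are random. Each changes $\langle\psi_S,1_Z\rangle$ by at most $\lambda/(\rho m)+2\alpha\le\Delta^{13}/m$. An excess of $\sigma/M$ over the mean therefore has probability at most
$$\exp\Big(-\frac{2\sigma^2\sqrt m}{R\Delta^{26}}\Big)\le e^{-2\kappa_0},$$
where we used $\sqrt m\ge\Delta^{200R}$.

By a union bound over simple sets, $\psi_S$ is a spread test except with probability at most $e^{-\kappa_0}+e^{-2R\rho^2m}\le\sigma/\Delta^2$. Using (13), (14), and $w\le2\Delta$, we obtain
$$\mathbb E_S\langle w,\psi_S\rangle\le\sigma/2+4\sigma/\Delta.$$
This contradicts (15), because $\Delta>12$. ∎
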